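# Optimal Recovery in Ternary Signal and Image Decomposition, and the Role of Meyer's G-Norm

Claude

*Autonomous unpublished manuscript*

**Abstract** Variational methods split a signal or an image into a piecewise-constant cartoon, a smooth trend and an oscillatory part. We ask whether the computed parts are the true ones. We work on fine periodic grids in any dimension $d$, with cartoons whose jump set has size at most $P$, trends of Hessian norm at most $L$, and oscillations of $G$-norm at most $\delta\le L/P^2$. For $P\ge4d$ the minimax error is of order $(\delta P^2)^\theta L^{1-\theta}$, with $\theta=(d+2)/(3d+2)$. With parameters tuned to $P,L,\delta$, global minimizers of the nonconvex model of Girometti, Huska, Lanza and Morigi attain this rate, whatever the heights, spacing and shape of the jumps. In the constrained form of the model, and under a bound on the nonconvexity parameter, the convex predictor and every stationary point reached from it by descent attain the rate up to a polylogarithmic factor in the grid size. For signals, they recover the trend with no logarithmic loss. Finally, for $d\ge2$, uniform recovery becomes impossible if the supremum norm defining the $G$-norm is replaced by any inequivalent rearrangement-invariant norm, as in $H^{-1}$ models.

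**Keywords** Signal decomposition · Nonconvex optimization · Predictor–corrector · $G$-norm · Optimal recovery

**Mathematics Subject Classification** 65K10 · 94A12 · 41A46

## 1 Introduction

Many tasks in signal and image processing begin by writing the data as

$$f=c^*+s^*+o^*, \tag{1}$$

where $c^*$ is piecewise constant, $s^*$ is smooth and $o^*$ oscillates. Girometti, Huska, Lanza and Morigi [11] estimate these components by minimizing the sum of a saturating nonconvex penalty on jumps, a squared second-order seminorm, and Meyer's $G$-norm. A convex *Predictor* supplies the starting point of a nonconvex *Corrector*. They prove existence of minimizers and convergence to stationary points, and they assess the computed components experimentally.

Splitting (1) is not unique. A staircase can imitate a ramp up to a small sawtooth, and a small jump can be traded for a steep smooth transition. Three questions therefore arise. How accurately can any method find the components? Do the model and its computable stationary points achieve that accuracy? Does it matter that [11] uses the $G$-norm in place of the $H^{-1}$ norm of the earlier model [4]?

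We address these questions on periodic grids with $N^d$ nodes. Our contributions are the following.

- We determine the minimax error, including its dependence on the size $P\ge4d$ of the jump set, in the parameter range (7). Global minimizers of the suitably tuned nonconvex model attain it (Theorem 5.1).
- With suitable weights and texture radius, every stationary point of moderate jump energy attains this rate up to a factor $\log^5N$ (Theorem 6.1). This covers the Predictor and, under a bound on the nonconvexity parameter, every descent Corrector (Corollary 6.1). For the trend, the logarithm disappears if $d=1$ or if the jump sets have small tubular neighborhoods (Theorem 6.2).
- For $d\ge2$ we characterize the $G$-norm. Among texture norms induced by rearrangement-invariant norms on vector fields, it is, up to equivalence, the only one that allows uniform recovery (Theorem 7.1).

The recovery results rest on a separation inequality, given in Sect. 4. The longer proofs are collected in the Appendix.

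## 2 Related Works on Decomposition Guarantees

Meyer [15] proposed to measure a texture $o=\operatorname{div}g$ by $\|g\|_\infty$. Vese and Osher [18] replaced this norm by $\|g\|_p$, and the case $p=2$ gives the $H^{-1}$ model [16]. Minimizers of convex $BV$–$G$ models are studied in [2, 10], and iterative selection of a decomposition in [19]. Ternary models with the minimax concave penalty [20] appear in [4, 11, 12]. The structure of minimizers for concave jump costs is investigated in [9].

The closest recovery theorems are those of Kutyniok [13] and of Do, Levie and Kutyniok [7]. They prove asymptotic separation at fine scales of two components, a cartoon with regular edges and a Gabor-sparse texture, by frame-based $\ell^1$ minimization. Pein and Shah [17] study univariate jumps with a smooth disturbance and random noise. Here there are three components, the jump set is arbitrary, and the texture is any element of a $G$-ball. To our knowledge, neither the optimal rate for this problem nor an error bound for the stationary points of the model in [11] was known.

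Our inequality is related to the interpolation inequalities between $BV$ and negative norms [5, 6, 14]. Those require a bound on the total variation, which is unavailable when jump heights are unrestricted. The proofs borrow the classical level-set iteration of De Giorgi, the cutoff argument of Caccioppoli, and the two-point method for lower bounds. The loss of coercivity caused by concentrated spikes, which drives Sect. 7, is known for Mumford–Shah functionals with smoothing operators [8].

## 3 Decomposition Model and Recovery Problem

Let $N\ge3$, $h=1/N$ and $\Omega=(h\mathbb Z/\mathbb Z)^d$. An edge $e=(x,i)$ joins the node $x$ to the next node $x^+$ in direction $i$. For $u:\Omega\to\mathbb R$ we put

$$[u]_e=u(x^+)-u(x),\qquad (\mathrm Du)_e=\partial_iu(x)=[u]_e/h,\qquad \bar u_e=\tfrac12\big(u(x)+u(x^+)\big).$$

Each node and each edge has mass $h^d$. This defines measures $|\cdot|$, integrals, norms and the adjoint $\mathrm D^T$. We set $\mathrm H=-\mathrm D^T\mathrm D$ and note that

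$$\mathrm D(\psi u)=\bar\psi\,\mathrm Du+\bar u\,\mathrm D\psi,\qquad \|\mathrm Hu\|_2^2=\sum_{i,j}\|\partial_i\partial_ju\|_2^2 .$$

The symbol $\lesssim$ hides constants depending only on $d$ and, where it occurs, on a tolerance $\Gamma\ge3$. Let $d'=d/(d-1)$, with $d'=\infty$ if $d=1$. The Sobolev–Poincaré inequality in $BV$ [1], applied to step functions, gives

$$\|u-\textstyle\int u\|_{d'}\lesssim\|\mathrm Du\|_1 . \tag{2}$$

The mean may be omitted if $|\{u\ne0\}|\le1/2$.

For $a>0$, the minimax concave penalty is $\phi(\xi;a)=|\xi|-a\xi^2/2$ if $|\xi|\le1/a$, and $1/(2a)$ otherwise. Also $\phi(\xi;0)=|\xi|$. Thus

$$\tfrac12\min(|\xi|,1/a)\le\phi(\xi;a)\le\min\big(|\xi|,1/(2a)\big). \tag{3}$$

Define

$$\Phi_a(c)=h^{d-1}\sum_e\phi([c]_e;a),\qquad \operatorname{Per}(c)=h^{d-1}\#\{e:[c]_e\ne0\},\qquad \|o\|_G=\min_{o=\mathrm D^Tg}\|g\|_\infty .$$

A *decomposition* of $f$ is a triple with $c+s+o=f$ and $\int c=\int o=0$. The model minimizes, over all decompositions,

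$$\mathcal J(c,s,o)=\gamma_1\Phi_a(c)+\frac{\gamma_2}2\|\mathrm Hs\|_2^2+\|o\|_G . \tag{4}$$

For $d=1$ this is the periodic model of [11], up to a rescaling of $\gamma_1,\gamma_2$, and $\operatorname{Per}(c)$ is the number of jumps.

**Definition 3.1** The class $\mathcal C(P,L,\delta)$ consists of the decompositions with

$$\operatorname{Per}(c^*)\le P,\qquad\|\mathrm Hs^*\|_2\le L,\qquad\|o^*\|_G\le\delta .$$

The error of an estimate $(c,s,o)$ is

$$\mathrm{err}=\|c-c^*\|_1+\|s-s^*\|_{d'}+\|o-o^*\|_1 . \tag{5}$$

The minimax error $\mathcal R$ is the infimum, over all maps $f\mapsto(c,s,o)$, of the supremum of (5) over the class.

With $\beta=\frac12+\frac1d$ and $\theta=\frac{d+2}{3d+2}$, we introduce the scales

$$V=\Big(\frac{\delta P^2}L\Big)^{\frac1{1+\beta}},\qquad \varepsilon=LV^\beta=(\delta P^2)^\theta L^{1-\theta},\qquad \rho=\frac VP,\qquad t_0=\frac\varepsilon P . \tag{6}$$

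The hardest instance will be a staircase of volume comparable to $V$, with steps of width about $\rho$ and height about $t_0$. In Sects. 5 and 6 we assume that $f$ is given by (1), with components in $\mathcal C(P,L,\delta)$, and that

$$P\ge1,\qquad Ph\le V\le1 . \tag{7}$$

This says that $\delta P^2\le L$ and that the grid resolves the steps, so that $h\le\rho\le1$. We will repeatedly use

$$\delta=\rho t_0,\qquad \frac{t_0^2}\delta=\frac\varepsilon V,\qquad \frac{\delta V}{\rho^2}=\varepsilon,\qquad \frac{\delta^4L^2}{t_0^6}=\frac{V^{3-2/d}}{P^2}\le V. \tag{8}$$

## 4 A Separation Inequality

In this section we quantify how nearly a cartoon $b$ and a smooth function $w$ can cancel each other in the $G$-norm. The jumps of $b$ enter only after truncation, which makes the estimate independent of contrast. The proof is given in the Appendix.

**Proposition 4.1** *Let $u=b+w=\mathrm D^Ty+r$, with $\|y\|_\infty\le\Delta$, $\Delta>0$ and $\int w=0$. Put $\Lambda=\|\mathrm Hw\|_2$ and $\Theta(M)=\|(|\mathrm Dw|-M)_+\|_1$. For $t>0$ let*

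$$K(t)=h^{d-1}\sum_e\min\Big(|[b]_e|,\ t+\frac{ht^2}\Delta\Big)+\frac{t\|r\|_1}\Delta,\qquad F(t)=\frac{\Delta K(t)}{t^2}+\frac{\Delta^4\Lambda^2}{t^6},$$

*and $\Xi(t)=(t^2/\Delta)F(t)+\Lambda F(t)^\beta$. Then, for every $t>0$:*

*(a) $|\{|u|>t\}|+|\{|\mathrm Dw|>t^2/\Delta\}|\lesssim F(t)$;*

*(b) $\Theta(t^2/\Delta)\lesssim\Lambda F(t)^\beta$;*

*(c) $\|w\|_{d'}\lesssim t+\Xi(t)$ and $\|u\|_1\lesssim t+(\Delta/t)\,\Xi(t)$.*

## 5 Optimal Rate and Global Minimizers

In this section we match an upper bound for model (4) with a lower bound valid for all methods.

**Theorem 5.1** *Assume (7).*

*(i) Let $a\ge1/t_0$, $\gamma_1=2a\delta/P$ and $\gamma_2=2\delta/L^2$. Every decomposition of $f$ with $\mathcal J\le\Gamma\delta$, and in particular every global minimizer, satisfies $\mathrm{err}\lesssim\varepsilon$.*

*(ii) If $P\ge4d$, two members of $\mathcal C(P,L,\delta)$ have the same sum and have trends at $L^{d'}$-distance $\gtrsim\varepsilon$. Consequently,*

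$$\mathcal R\asymp(\delta P^2)^{\frac{d+2}{3d+2}}\,L^{\frac{2d}{3d+2}} .$$

The rate is $P^{6/5}\delta^{3/5}L^{2/5}$ for signals and $P\sqrt{\delta L}$ for images.

*Proof* (i) The function $\mathcal J$ is continuous and has bounded sublevel sets among the decompositions of $f$, so minimizers exist. By (3), the true decomposition has energy at most $3\delta$.

If $\mathcal J(c,s,o)\le\Gamma\delta$, then $\|\mathrm Hs\|_2\lesssim L$ and $\|o\|_G\le\Gamma\delta$. Since $at_0\ge1$, (3) also gives

$$h^{d-1}\sum_e\min(|[c]_e|,2t_0)\le4at_0\Phi_a(c)\le2\Gamma\varepsilon .$$

The corresponding sum for $c^*$ is at most $2\varepsilon$. Apply Proposition 4.1 to $b=c-c^*$, $w=s-s^*$ and $u=o^*-o$, with $r=0$, $\Delta=(1+\Gamma)\delta$ and $t=t_0$. As $ht_0^2/\Delta\le t_0$, we have $K(t_0)\lesssim\varepsilon$. By (8), $F(t_0)\lesssim V$ and $\Xi(t_0)\lesssim\varepsilon$. Since $t_0\le\varepsilon$ and $\delta/t_0\le1$, part (c) bounds $\|w\|_{d'}$ and $\|u\|_1$, hence also $\|b\|_1$, by a multiple of $\varepsilon$.

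(ii) Put $W=V^{1/d}$ and $n=\lceil\rho/h\rceil$, so that $\rho\le nh\le2\rho\le W/(2d)$. Let $k=\lfloor W/(2dnh)\rfloor\ge1$. Take a grid cube $B$ of side $l=knh$, divided into $k^d$ cells of side $nh$. Then $W/(4d)\le l\le W/(2d)$.

Fix a smooth $\chi$ with compact support in $(-\frac12,\frac12)^d$ and $\chi(0)=1$. For a central node $x_0$ of $B$ and a constant $\kappa>0$, set

$$s(x)=\kappa\,\frac{\varepsilon l}V\,\chi\Big(\frac{x-x_0}l\Big).$$

Let $-c$ equal the mean of $s$ on each cell and zero outside $B$, and let $o=-c-s$. Counting cell faces and differentiating $\chi$ give

$$\operatorname{Per}(c)\le\frac{2d\,l^d}{nh}\le P,\qquad \|\mathrm Hs\|_2\lesssim\kappa\frac\varepsilon V\,l^{d/2-1}\lesssim\kappa L,\qquad \|o\|_\infty\lesssim\kappa\frac{\varepsilon\rho}V .$$

On each cell $o$ has mean zero. It therefore equals $\sum_{i=1}^d(A_{i-1}-A_i)o$, where $A_i$ averages over the first $i$ coordinates within the cell. The $i$-th term sums to zero along each line of the cell in direction $i$. Taking partial sums along these lines yields $\|o\|_G\lesssim\rho\|o\|_\infty\lesssim\kappa\delta$.

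Choose $\kappa=\kappa(d)$ small. Then $(c+\int s,\ s-\int s,\ o)$ and $(0,0,0)$ both belong to the class, and both sum to zero. The function $s$ exceeds $s(x_0)/2$ on a set of measure $\gtrsim l^d$ and vanishes on at least half of $\Omega$. Hence $\|s-\int s\|_{d'}\gtrsim\varepsilon l^d/V\gtrsim\varepsilon$. Any estimator errs by at least half this distance on one of the two triples. □

## 6 Analysis of the Predictor and the Corrector

Local solvers return stationary points, which need not satisfy the energy bound of Theorem 5.1. In this section we estimate their error directly. Besides (4), we consider its constrained form

$$\min\ \gamma_1\Phi_a(c)+\frac{\gamma_2}2\|\mathrm Hs\|_2^2\qquad\text{over decompositions with }\|o\|_G\le R. \tag{9}$$

As in [11], write $o=\mathrm D^Tg$ and eliminate $s$. The first-order conditions in $(c,g)$ provide an edge field $z$ such that

$$\begin{aligned}
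&|z_e|\le1,\qquad z_e=\operatorname{sign}([c]_e)\,(1-a|[c]_e|)_+\ \text{ if }[c]_e\ne0,\\
&p:=\mathrm D^Tz=(\gamma_2/\gamma_1)\,\mathrm H^2s,\\
&|g_e|\le R,\qquad g_e\,(\mathrm Dp)_e=R\,|(\mathrm Dp)_e| .
\end{aligned}\tag{10}$$

The multiplier of the constraint $\int c=0$ vanishes, because both sides of the second line have mean zero. We call a decomposition satisfying (10) *stationary at radius $R$*. Stationary points of (4) satisfy (10) with $R=\|g\|_\infty$, so the next two theorems apply to both forms. Their proofs are given in the Appendix.

**Theorem 6.1** *There is $C_0=C_0(d)$ with the following property. Assume (7), and let $a\ge0$ and $\gamma_2/\gamma_1=\varepsilon/L^2$. If $(c,s,o)$ is stationary at radius $R$, with*

$$C_0\,\delta\log N\le R\le\Gamma C_0\,\delta\log N,\qquad a\,\Phi_a(c)\le\Gamma P,$$

*then $\mathrm{err}\lesssim\varepsilon\log^5N$.*

Below, distances on $\Omega$ are graph distances multiplied by $h$.

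**Theorem 6.2** *Assume (7), and let $a\ge0$ and $\gamma_2/\gamma_1=\varepsilon/L^2$. Let $(c,s,o)$ be stationary at a radius $R\in[2\delta,\Gamma\delta]$. Let $\Sigma$ consist of the endpoints of the edges with $[c^*]_e\ne0$ or $a|[c]_e|>1/2$, and let $Z=\{\operatorname{dist}(\cdot,\Sigma)\le4\rho\}$. If $|Z|\le\Gamma P\rho$, then*

$$\|s-s^*\|_{d'}+\|c-c^*\|_{L^1(\Omega\setminus Z)}+\|o-o^*\|_{L^1(\Omega\setminus Z)}\lesssim\varepsilon .$$

For $a=0$, the hypothesis on $Z$ is a bound on the Minkowski content of the true jump set alone.

Call *Predictor* any solution of the convex problem (9) with $a=0$. Call *descent Corrector* any stationary point of (9) with $a>0$ whose objective value is at most the value of the same objective at a Predictor. Global minimizers of (9) are examples.

**Corollary 6.1** *Assume (7), $\gamma_2/\gamma_1=\varepsilon/L^2$ and*

$$a\,\big(\|\mathrm Dc^*\|_1+\varepsilon\big)\le\Gamma P. \tag{11}$$

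*Every Predictor and every descent Corrector satisfy:*

*(i) $\mathrm{err}\lesssim\varepsilon\log^5N$ in every dimension, if $R=C_0\delta\log N$;*

*(ii) $\|s-s^*\|_\infty\lesssim\varepsilon$, if $d=1$ and $R=2\delta$.*

*Proof* The true decomposition is feasible, and $\Phi_a\le\Phi_0$. A descent Corrector therefore satisfies $\Phi_a(c)\le\|\mathrm Dc^*\|_1+\varepsilon/2$, whence $a\Phi_a(c)\le\Gamma P$. For the Predictor this condition is trivial. Theorem 6.1 gives (i).

If $d=1$, then by (3) at most $4\Gamma P$ edges have $a|[c]_e|>1/2$. Each edge defining $\Sigma$ contributes at most $10\rho$ to $|Z|$. Theorem 6.2, with a larger tolerance, gives (ii). □

*Remark 6.1* When $\operatorname{Per}(c^*)=P$, the ratio $\|\mathrm Dc^*\|_1/P$ is the mean jump height. Condition (11) thus allows the penalty to saturate at a fixed fraction of that height, provided the height is at least $t_0$. No convexity of the Corrector is required.

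## 7 Necessity of the G-Norm

In this section we replace $\|g\|_\infty$ by another norm. Let $\|\cdot\|_X$ be a rearrangement-invariant Banach function norm on $[0,1)^d$ [3], such as a Lebesgue, Lorentz or Orlicz norm. Identifying grid functions with step functions, put

$$\|o\|_{G(X)}=\min_{o=\mathrm D^Tg}\sum_i\|g_i\|_X .$$

Let $\mathcal R_X$ be the minimax error when this norm replaces $\|\cdot\|_G$ in Definition 3.1. For $X=L^2$ the norm is equivalent to that of $H^{-1}$.

**Theorem 7.1** *Fix $d\ge2$, $P\ge1$ and $L>0$. Then*

$$\lim_{\delta\to0}\ \limsup_{N\to\infty}\ \mathcal R_X=0$$

*if and only if $\|\cdot\|_X$ is equivalent to $\|\cdot\|_\infty$. If it is not, the following hold.*

*(i) For every $\delta>0$, $\liminf_N\mathcal R_X\gtrsim L$.*

*(ii) Fix $a,\gamma_1,\gamma_2>0$ and uniformly bounded data $f_N$. For all global minimizers of (4) with $G(X)$ in place of $G$, we have $\|s-\int s\|_{d'}\to0$ and $c-\operatorname{median}(c)\to0$ in measure.*

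Thus, in case (ii), both the cartoon and the trend are lost as the grid is refined, even for data without any texture.

*Proof* If the norms are equivalent, apply Theorem 5.1(i). Otherwise let $\omega(\tau)$ be the $X$-norm of the indicator of a set of measure $\tau$. Then $\omega(0+)=0$, since $\omega(0+)\|u\|_\infty\le\|u\|_X\le\omega(1)\|u\|_\infty$.

Let $\|f\|_\infty\le1$, fix $k\ge1$, and put $n=\lceil(kN)^{1/d}\rceil$. As $d\ge2$, we have $nh\to0$. For large $N$, partition $\Omega$ into boxes whose sides have between $n$ and $2n$ nodes. In each box, let $c$ vanish except at one node, where it equals the sum of the values of $f$ over the box. Then

$$\operatorname{Per}(c)\le2dh^{d-1}(N/n)^d\le2d/k .$$

Send each value $f(x)$ to the selected node along a shortest path in its box. This gives $f-c=\mathrm D^Tg$ with

$$\|g\|_\infty\le h(2n)^d\lesssim k,\qquad\|g\|_1\le2dnh\to0 .$$

For every fixed $\mu>0$ and large $N$, Markov's inequality yields

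$$\|g_i\|_X\le\mu\,\omega(1)+\|g\|_\infty\,\omega(\|g\|_1/\mu).$$

Hence $\|f-c\|_{G(X)}\to0$, uniformly in $f$. Now let $k\to\infty$ slowly, and move the mean of $c$ to the trend. By homogeneity, any uniformly bounded data have decompositions with constant trend, $\operatorname{Per}(c)\to0$ and $\|o\|_{G(X)}\to0$.

For (i), apply this to $f=L\sin(2\pi x_1)/(4\pi^2)$. For large $N$, both the resulting triple and $(0,f,0)$ belong to the class, and their trends are at distance $\gtrsim L$.

For (ii), the construction and (3) show that the minimum energy tends to zero. Minimizers therefore satisfy $\|\mathrm Hs\|_2\to0$ and $\Phi_a(c)\to0$. Applying (2) to each $\partial_is$ and then to $s$ proves the first claim. By (3), the truncation of $c-\operatorname{median}(c)$ to $[-1,1]$ has total variation tending to zero. Applying (2) to its positive and negative parts proves the second claim. □

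## 8 Conclusions

We determined how accurately a cartoon, a trend and a $G$-bounded oscillation can be separated on fine periodic grids. The tuned nonconvex model achieves this accuracy. Under (11), its constrained Predictor–Corrector scheme does so up to logarithms, without global optimization. For images, the passage from $H^{-1}$ to the $G$-norm is what makes uniform recovery possible.

Our parameter choices use the bounds $P,L,\delta$, and the cross-correlation rule of [11] is not analyzed. We also do not know whether the logarithmic factor in Theorem 6.1 is needed for irregular jump sets.

## Appendix

We write $T_t$ for truncation to $[-t,t]$, and $S_t=T_{2t}-T_t$. The function $S_t$ is odd, nondecreasing and bounded by $t$, and it is a 1-Lipschitz function of $T_{2t}$. The edges touching a set of nodes of measure $B$ have total measure at most $2dB$.

### Proof of Proposition 4.1

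On each edge, increment $u$ first by $[w]$ and then by $[b]$. This gives, for $\tau>0$,

$$\mathrm DT_\tau u=\alpha\,\mathrm Dw+\nu,\qquad0\le\alpha\le1,\qquad|\nu|\le\min(|[b]|,2\tau)/h. \tag{12}$$

For $\tau=2t$ we have $\|\nu\|_1+t\|r\|_1/\Delta\le4K(t)$.

(a) Fix $\kappa\in(0,1)$ and put $M=\kappa t^2/\Delta$. Define

$$A(t)=|\{|\mathrm Dw|>M\}|,\qquad B(t)=|\{|u|>t\}|,\qquad U=A+B .$$

Let $E=\{|\mathrm Dw|>4M\}$, so that $|E|=A(2t)$, and let $Y=\int_E|\mathrm DT_{2t}u|$.

*First test.* Let $\chi(\xi)=\operatorname{sign}(\xi)\min\big(1,(|\xi|-M)_+/(3M)\big)$. By (12),

$$Y-2\|\nu\|_1\le\langle\chi(\mathrm Dw),\mathrm DT_{2t}u\rangle\le2t\,\|\mathrm D^T\chi(\mathrm Dw)\|_1 .$$

The function $\partial_i^T\chi(\partial_iw)$ is bounded in modulus by $|\partial_i^T\partial_iw|/(3M)$, and its support has measure at most $2A(t)$. The Cauchy–Schwarz inequality gives

$$Y\lesssim K(t)+(t/M)\,\Lambda A(t)^{1/2}. \tag{13}$$

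*Second test.* Pairing $u$ with $S_tu$ gives

$$2t^2B(2t)\le t\int_{|u|>2t}|u|\le\Delta\|\mathrm DS_tu\|_1+t\|r\|_1 . \tag{14}$$

We have $|\mathrm DS_tu|\le|\mathrm DT_{2t}u|$, and $\mathrm DS_tu$ vanishes on edges not touching $\{|u|>t\}$. Hence $\|\mathrm DS_tu\|_1\le Y+8dMB(t)+\|\nu\|_1$, and

$$B(2t)\le4d\kappa B(t)+\big(Y+4K(t)\big)/M. \tag{15}$$

*Iteration.* If an edge of $E$ does not touch $\{|u|>2t\}$, then $\mathrm Dw=\mathrm DT_{2t}u-\mathrm Db$ on it. One of the two terms has modulus at least $2M$. Therefore

$$A(2t)\le2dB(2t)+\big(Y+K(t)\big)/M. \tag{16}$$

Combine (13), (15) and (16), and use

$$\frac{t\Lambda A(t)^{1/2}}{M^2}\le\kappa A(t)+\frac{\Delta^4\Lambda^2}{\kappa^5t^6}.$$

We obtain $U(2t)\le C\kappa U(t)+C_\kappa F(t)$, with $C=C(d)$. Choose $\kappa$ so that $C\kappa\le2^{-7}$. Since $K$ is nondecreasing, $F(t/2)\le2^6F(t)$. Since $U\le d+1$, iteration towards zero gives

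$$U(t)\lesssim\sum_{j\ge1}2^{-7j}F(2^{-j}t)\le F(t).$$

As $M\le t^2/\Delta$, this proves (a).

(b) Let $q=(|\partial_iw|-t^2/\Delta)_+$. Its support has measure $\mu\lesssim F(t)$, by (a). If $\mu\le1/2$, then Hölder's inequality and (2) give

$$\|q\|_1\le\mu^{1/d}\|q\|_{d'}\lesssim\mu^{1/d}\|\mathrm Dq\|_1\lesssim\mu^{1/d+1/2}\Lambda .$$

If $\mu>1/2$, use $\|q\|_1\le\|\partial_iw\|_1\lesssim\Lambda$, which follows from (2). Summing over $i$ proves (b).

(c) On edges not touching $\{|u|>t\}$ we have $[w-T_tu]=-[b]$ and $|[b]|\le|[w]|+2t$. On these edges,

$$|[w-T_tu]|\le\min\big(|[b]|,\,2t+ht^2/\Delta\big)+h\,\big(|\mathrm Dw|-t^2/\Delta\big)_+ .$$

On the remaining edges we use (12) with $\tau=t$. Since $K(t)\le(t^2/\Delta)F(t)$, parts (a) and (b) yield

$$\|\mathrm D(w-T_tu)\|_1\lesssim K(t)+(t^2/\Delta)B(t)+\Theta(t^2/\Delta)\lesssim\Xi(t).$$

Now (2), $\int w=0$ and $|T_tu|\le t$ give the bound on $w$. By (12), the same middle expression bounds $\|\mathrm DS_tu\|_1+t\|r\|_1/\Delta$ up to a constant. The bound on $u$ then follows from (14). □

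### Proof of Theorem 6.1

Write $o^*=\mathrm D^Tg^*$ with $\|g^*\|_\infty\le\delta$, and put

$$b=c-c^*,\qquad w=s-s^*,\qquad y=g^*-g,\qquad v=b+w=\mathrm D^Ty .$$

Define $\Lambda$ and $\Theta$ from $w$ as in Proposition 4.1. Conditions (10) imply, on every edge,

$$|y|\le R+\delta,\qquad y\,\mathrm Dp\le-(R-\delta)|\mathrm Dp| . \tag{17}$$

They also imply

$$\langle z,\mathrm Dw\rangle=\frac\varepsilon{L^2}\langle\mathrm Hs,\mathrm Hw\rangle\ge\frac\varepsilon2\Big(\frac{\Lambda^2}{L^2}-1\Big). \tag{18}$$

Let $\ell=\log N$ and $\eta=1/(C_0\ell)$, with $C_0\ge2$, so that $\delta\le\eta R$. Let $J$ be the set of edges with $[c^*]\ne0$ or $a|[c]|>\eta$. Outside $J$ we have $z\,\mathrm Db\ge(1-\eta)|\mathrm Db|$. By (3),

$$|J|\le hP',\qquad P':=P(1+2\Gamma/\eta)\lesssim\ell P .$$

Finally, put $q=Rp$ and $m=\max(|v|,|q|)$, and note that $m\le4dR/h$. Define

$$B(t)=|\{m>t\}|,\qquad I(t)=\int_{m>t}m,$$

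and let $Q(t)$ be the integral of $|\mathrm Dw|$ over the edges touching $\{m>t\}$.

*Step 1: a cancellation between primal and dual variables.* Fix $t>0$ and write $S=S_t$. We have $\mathrm DS(v)=\alpha(\mathrm Db+\mathrm Dw)$, where $0\le\alpha\le1$ and $\alpha=0$ on edges not touching $\{m>t\}$. Consequently,

$$z\,\mathrm DS(v)\ge(1-\eta)|\mathrm DS(v)|-\begin{cases}2\alpha|\mathrm Dw|&\text{outside }J,\\4t/h&\text{on }J.\end{cases}$$

Also $0\le\langle v,S(v)\rangle\le(1+\eta)R\|\mathrm DS(v)\|_1$. Since $q=R\,\mathrm D^Tz$, it follows that

$$(1-2\eta)\langle v,S(v)\rangle-\langle q,S(v)\rangle\le4RtP'+2RQ(t).$$

On each edge $\mathrm DS(q)$ is a nonnegative multiple of $\mathrm Dp$. Hence (17) and $\langle q,S(q)\rangle\le R\|\mathrm DS(q)\|_1$ give

$$(1-2\eta)\langle q,S(q)\rangle+\langle v,S(q)\rangle\le0 .$$

Let $n=\min(|v|,|q|)$. At each node, $vS(v)+qS(q)+vS(q)-qS(v)$ equals one of

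$$m\big(S(m)-S(n)\big)+n\big(S(m)+S(n)\big),\qquad(m-n)S(m)+(m+n)S(n).$$

Both expressions are nonnegative. Both are at least $t^2$ when $m>2t$, as one checks separately for $n\le t$, $t<n\le2t$ and $n>2t$. Adding the two inequalities therefore yields

$$t^2B(2t)\le4\eta tI(t)+4RtP'+2RQ(t). \tag{19}$$

*Step 2: a truncated energy estimate.* Define

$$Y(t)=\varepsilon+tP'+Q(t)+\frac tRI(t)+\int_J|\mathrm Dw| .$$

We claim that

$$\|\mathrm D(T_tv-w)\|_1+\varepsilon\Lambda^2/L^2\lesssim Y(t). \tag{20}$$

By (17), $\langle v,T_tq\rangle\le0$. The function $qT_tv-vT_tq$ vanishes on $\{m\le t\}$, so

$$R\langle z,\mathrm DT_tv\rangle\le\int(qT_tv-vT_tq)\le2tI(t).$$

Write $\mathrm D(T_tv-w)=\alpha\mathrm Db-(1-\alpha)\mathrm Dw$, where now $0\le\alpha\le1$ and $\alpha=1$ on edges not touching $\{m>t\}$. Then

$$z\,\mathrm D(T_tv-w)\ge\tfrac12|\mathrm D(T_tv-w)|-\tfrac32\begin{cases}(1-\alpha)|\mathrm Dw|&\text{outside }J,\\2t/h+|\mathrm Dw|&\text{on }J.\end{cases}$$

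Integrating and adding (18) proves (20).

*Step 3: descent through the levels.* We show that, for a sufficiently large $C_1=C_1(d,\Gamma)\ge\Gamma C_0$ and all $\lambda\ge C_1\ell^3$,

$$Y(\lambda t_0)\le\varepsilon\lambda^2/\ell\quad\Longrightarrow\quad Y(\lambda t_0/2)\le\varepsilon(\lambda/2)^2/\ell . \tag{21}$$

The implicit constants below do not depend on $C_1$. Assume the left side and put $t_1=\lambda t_0$. Since $t_0\ge\delta$, we have $t_1\ge R$.

Apply Proposition 4.1 to $u=T_{t_1}v$, with smooth part $w$, $r=u-v$ and $\Delta=2R$. By (20), $K(t)\lesssim\varepsilon\lambda^2/\ell$ for $t\le t_1$, and $\Lambda^2\lesssim L^2\lambda^2/\ell$. Using (8) and $\lambda\ge\ell^3$, we get $F(\sigma t_1)\lesssim V(\sigma^{-2}+\sigma^{-6}\ell^{-9})$ for $0<\sigma\le1$. As $\beta\le3/2$, part (b) gives

$$\Theta\Big(\frac{\sigma^2t_1^2}{2R}\Big)\lesssim\lambda\varepsilon\,\big(\sigma^{-2}+\sigma^{-6}\ell^{-9}\big)^{3/2}. \tag{22}$$

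By monotonicity, $\Theta(t^2/(2R))\lesssim\lambda\varepsilon(1+(t_1/t)^9)$ for all $t>0$. Set

$$F_1(t)=\frac{RP'}t+\frac{R\lambda\varepsilon}{t^2}\Big(1+\frac{t_1^9}{t^9}\Big).$$

For $0<\kappa\le1$, splitting $|\mathrm Dw|$ at the level $\kappa^2t^2/(2R)$ shows that

$$RQ(t)/t^2\le d\kappa^2B(t)+C_\kappa F_1(t). \tag{23}$$

Let $B_*=\sup_{t>0}B(t)/F_1(t)$, which is finite. For $t\ge R/2$, the identity $I(t)=tB(t)+\int_t^\infty B$ and the bound $m\le4dR/h$ give

$$I(t)\le C(d)B_*\Big(\ell RP'+\frac{R\lambda\varepsilon}t\Big(1+\frac{t_1^9}{t^9}\Big)\Big)\le C(d)B_*\,\ell\,tF_1(t). \tag{24}$$

For $t<R/2$ we simply have $B(2t)\le1\le F_1(2t)$. Insert (23) and (24) into (19), and use $F_1(t)\le2^{11}F_1(2t)$. This gives

$$B_*\le2^{11}\big(2d\kappa^2+4C(d)/C_0\big)B_*+C'_\kappa .$$

Choose $\kappa$ small and $C_0$ large, depending only on $d$, so that the coefficient of $B_*$ is at most $1/2$. Then $B_*\lesssim1$. By (23) and (24), the first four terms of $Y(t_1/2)$ are $\lesssim\ell t_1P'+\lambda\varepsilon\lesssim\ell^2\lambda\varepsilon$.

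For the last term, $h\le\rho$ gives $|J|\,t_1^2/R\lesssim\lambda^2\varepsilon$. Split $|\mathrm Dw|$ at the level appearing in (22), with $\sigma^2$ a sufficiently small constant multiple of $1/\ell$. We obtain

$$\int_J|\mathrm Dw|\le\frac{\varepsilon\lambda^2}{8\ell}+C\ell^{3/2}\lambda\varepsilon .$$

Altogether, $Y(t_1/2)\le\varepsilon\lambda^2/(8\ell)+C\ell^2\lambda\varepsilon$. This proves (21) once $C_1\ge8C$.

*Conclusion.* For large $t$ the function $Y$ is affine, so the left side of (21) holds for all large $\lambda$. By repeated halving it holds for $\lambda=C_1\ell^3$, where $Y(t_1)\lesssim\ell^5\varepsilon$. Then (2) and (20) give $\|w\|_{d'}\lesssim t_1+Y(t_1)$. Moreover, $\|v\|_1\le t_1+I(t_1)\le t_1+Y(t_1)$. Since $t_1\lesssim\ell^3\varepsilon$ and $b=v-w$, the theorem follows. □

### Proof of Theorem 6.2

We keep $b,w,y,v,\Lambda,\Theta$ and the relations (17), (18). By hypothesis $|Z|\le\Gamma V$. Let $Z'$ be the set of edges with both endpoints in $Z$, so that $|Z'|\lesssim V$. With $\varrho=\operatorname{dist}(\cdot,\Sigma)/\rho$, define

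$$\psi=\min(\varrho,1)^2,\qquad\xi=\min\big(\varrho,1,(3-\varrho)_+\big).$$

If $\Sigma$ is empty, then $\psi=1$ and $\xi=0$. Since $h\le\rho$, the edge functions $1-\bar\psi$, $\bar\xi$ and $\mathrm D\xi$ vanish outside $Z'$. Furthermore,

$$|\mathrm D\xi|\le1/\rho,\qquad|\mathrm D\psi|\le2\bar\xi/\rho,\qquad\bar\xi^{\,2}\le\bar\psi .$$

*Step 1: a weighted inequality.* If $\|q\|_G\lesssim\delta$, then for every $\eta>0$,

$$\int|\bar q|\,|\mathrm D\psi|\le\eta\int_{Z'}\bar\psi\,|\mathrm Dq|+C_\eta\varepsilon . \tag{25}$$

To prove this, put $I=\rho^{-1}\int\xi|q|$ and $I'=\rho^{-1}\int\bar\xi|\bar q|$. The left side of (25) is at most $2I'$. We have $\|q\|_\infty\lesssim\delta/h$, and $\bar\xi$ differs from either endpoint value by at most $h/\rho$. Hence, by (8),

$$I'\lesssim I+\delta V/\rho^2=I+\varepsilon .$$

Pair $q$ with $\xi\,T_\tau(\xi q)$, where $\tau=k\delta/\rho$ and $k\ge1$. The inequality $xT_\tau(x)\ge\tau|x|-\tau^2$ and the product rule give

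$$\tau\rho I-\tau^2|Z|\le C\delta\Big(\int\bar\xi^{\,2}|\mathrm Dq|+I'+\frac{\tau|Z'|}\rho\Big).$$

Dividing by $\delta$, we find $kI\lesssim\int_{Z'}\bar\psi|\mathrm Dq|+I+k^2\varepsilon$. Taking $k$ large proves (25).

*Step 2: a localized energy estimate.* Put $Q=\int_{Z'}|\mathrm Dw|$. On the edges defining $\Sigma$ we have $\bar\psi=0$. On all other edges, $z\,\mathrm Db\ge\frac12|\mathrm Db|$. Thus

$$\langle\psi v,p\rangle=\langle\mathrm D(\psi v),z\rangle\ge\tfrac12\int\bar\psi|\mathrm Db|+\langle z,\mathrm Dw\rangle-Q-\int|\bar v||\mathrm D\psi| .$$

On the other hand, (17) and (25), applied to $q=\delta p$ with $\eta$ small, give

$$\langle\psi v,p\rangle=\langle y,\mathrm D(\psi p)\rangle\le-\delta\int\bar\psi|\mathrm Dp|+(1+\Gamma)\delta\int|\bar p||\mathrm D\psi|\le C\varepsilon .$$

Apply (25) to $q=v$ with $\eta=1/4$, and use (18). With $X=1+Q/\varepsilon$, we obtain

$$\int\bar\psi|\mathrm Db|+\int|\bar v||\mathrm D\psi|+\varepsilon\Lambda^2/L^2\lesssim\varepsilon X. \tag{26}$$

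*Step 3: bounding $X$.* Let $u=\psi v$. Then

$$\mathrm D(u-w)=\bar\psi\,\mathrm Db-(1-\bar\psi)\,\mathrm Dw+\bar v\,\mathrm D\psi,$$

so $\|\mathrm D(u-w)\|_1\lesssim\varepsilon X$ by (26). Also $u=\mathrm D^T(\bar\psi y)+r$, where $\langle r,\chi\rangle=\langle y,\bar\chi\,\mathrm D\psi\rangle$ for every $\chi$. Hence $\|r\|_1\lesssim\delta V/\rho=\delta P$.

Apply Proposition 4.1 to $u$, with smooth part $w$ and $\Delta=(1+\Gamma)\delta$. For $\lambda\ge1$ we have $K(\lambda t_0)\lesssim\varepsilon(X+\lambda)$. By (8) and (26), $F(\lambda t_0)\lesssim V(1+X/\lambda^2)$. Now use $Q\le M|Z'|+\Theta(M)$ with $M=\lambda^2t_0^2/\Delta$, together with part (b). For some $C_2=C_2(d,\Gamma)$,

$$X\le C_2\lambda^2+C_2X^{1/2}\big(1+X/\lambda^2\big)^{3/2}\qquad\text{for all }\lambda\ge1 .$$

If $X\ge2C_2$, the choice $\lambda^2=X/(2C_2)$ gives $X^{1/2}\le2C_2(1+2C_2)^{3/2}$. So $X\lesssim1$ in all cases. Part (c) at $t=t_0$ now yields $\|w\|_{d'}+\|\psi v\|_1\lesssim\varepsilon$. Since $\psi=1$ outside $Z$, the proof is complete. □
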